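\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}

\title{A Two-Moment Proof of Homogenization\\ for Learning in Finite-State Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Kerzreho's homogenization theorem: when reinforcement learners play a finite Markov game with updates of size $1/N$, their parameters follow an averaged ordinary differential equation (ODE) on the time scale $N$. The idea is to track two deterministic quantities, the mean squared distance to the ODE and the correlation between the error and the current state of the game. Each satisfies a linear recursive inequality, and a single induction solves the pair. The proof uses no Poisson equation, martingale estimate, tightness, coupling or mixing time. It keeps the original assumptions and lowers the error bound from $N^{-1/5}$ to $N^{-1/2}$.
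\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Agents who learn in a Markov game \cite{littman} change the law of their own data: their parameters determine their actions, which move the state, which drives the next update. With algorithmic collusion in mind, Kerzreho \cite{kerzreho} extended the ODE approximation of \cite{banchio} from stateless games to this setting. His proof cuts time into blocks, in the manner of Khasminskii \cite{khasminskii}. On each block it couples the game to a chain with frozen parameters and applies a quantitative ergodic theorem to that chain. After five lemmas and an optimization of the block length, the expected error is bounded by $\OO(N^{-1/5})$.

The model is a stochastic approximation with parameter-dependent Markov noise, and three other methods are known for such limits. The shortest we know is the corrector method \cite{metivier,bmp,luczak}, which remains standard in recent work \cite{allmeier,singh}. One solves a Poisson equation for each value of the parameter and shows that the solution is regular in that parameter. One then splits the noise into a martingale, a telescoping sum and a remainder, bounds each of them, and applies Gr\"onwall's lemma. A second method extracts limits of occupation measures and identifies them \cite{kushner,kurtz}. A third conditions on the past at a lag of order $\log N$, chosen so that the chain has mixed \cite{srikant,zou,chen}.

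\subsection{Contributions}
Our contribution is a proof that needs none of these constructions. We expand the dynamics around the solution of the ODE, rather than around the random parameter. The transition matrix is then deterministic and can be taken out of expectations. The cost of this replacement is the mean squared error, which is the quantity being estimated, so the estimates close. The only fact used about mixing is Doeblin's contraction inequality, which already serves to show that the ODE is well posed.

The closest earlier idea comes from Markov jump linear systems \cite{costa}, where moments weighted by the indicator of the current state obey exact linear recursions. Hu and Syed \cite{hu} applied this to temporal difference learning, and Huo, Chen and Xie \cite{huo} use such moments at stationarity. In these works the update is linear and the chain does not depend on the parameter. Recursions for the squared error are standard \cite{srikant,chen}, as are coupled recursions for slow and fast covariances \cite{konda}. What we add is that two scalar inequalities suffice for a nonlinear update and a parameter-dependent chain. We do not know of an earlier proof of the ODE limit along these lines.

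\subsection{Structure}
Section \ref{sec:framework} recalls the model. Section \ref{sec:results} states the assumptions and proves the theorem. Section \ref{sec:example} checks the assumptions for Q-tables, and Section \ref{sec:discussion} compares the argument with the earlier ones. The auxiliary statements are proved in the appendix. No result of \cite{kerzreho} is used.

\section{Framework} \label{sec:framework}

\subsection{Definitions}
We use the model and vocabulary of \cite{kerzreho}, with all players gathered into one vector.

\begin{definition}[Markov Game]
A finite Markov game has $I$ players, a finite state set $\mathcal S$ with an initial law, a finite set of joint actions $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^I$, transition probabilities $T(s,a)(s')$ and rewards $R^i(s,a)$. One round is recorded by its wrapped state $g=(s,a,s')\in E=\mathcal S\times\mathcal A\times\mathcal S$.
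\end{definition}

\begin{definition}[Reinforcers]
The learners are described by an initial parameter $X_0\in\RR^d$, a joint policy $\pi$ and an update function $f:\RR^d\times E\to\RR^d$. With parameter $x$ and in state $s$, they play $a$ with probability $\pi(x,s)(a)$. After the round $g$ they add $f(x,g)$ to $x$. The rewards are functions of $g$, so they are included in $f$.
\end{definition}

If the parameter is held at $x$, the successive rounds form a Markov chain on $E$ with matrix
\[
Q_x\big((s_1,a_1,s_1'),(s_2,a_2,s_2')\big)=\mathbf 1\{s_2=s_1'\}\;\pi(x,s_2)(a_2)\;T(s_2,a_2)(s_2').
\]
Points of $\RR^d$ are columns, with Euclidean norm $|\cdot|$. Measures on $E$ are rows, and $\delta_g$ is the unit mass at $g$. For a row or a matrix, $\|\cdot\|$ is the sum of the absolute values of the entries.

\subsection{Scaled Process and Limit Equation}
Replace $f$ by $f/N$. Let $X^N_n$ and $G^N_n$ be the parameter and the wrapped state of round $n$, and let $\mathcal F_n=\sigma(G^N_0,\dots,G^N_n)$. Then $X^N_0=X_0$ and
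\begin{equation}\label{eq:dyn}
X^N_{n+1}=X^N_n+\tfrac1N f(X^N_n,G^N_n),\qquad
\EE\big[\delta_{G^N_{n+1}}\,\big|\,\mathcal F_n\big]=\delta_{G^N_n}\,Q_{X^N_{n+1}}.
\end{equation}
In terms of the parameter before the update, the transition matrix is $P^N_x(g,\cdot)=Q_{x+f(x,g)/N}(g,\cdot)$. The goal is to prove that $X^N_{\lfloor Nt\rfloor}$ converges to the solution of
\begin{equation}\label{eq:ode}
\dot y=\beta(y),\quad y(0)=X_0,\qquad\text{where}\quad \beta(x)=\sum_{g\in E}\mu_x(g)f(x,g).
\end{equation}
Here $\mu_x=\lim_N\mu^N_x$, and $\mu^N_x$ is the invariant law of $P^N_x$. Lemma \ref{lem:ode} shows that this is well defined.

\section{Theoretical Results} \label{sec:results}

\subsection{Set up and Assumptions}
The three assumptions are those of \cite{kerzreho}.

\begin{assumption}\label{ass:update}
Each map $f(\cdot,g)$ is Lipschitz, and some compact set $D\subset\RR^d$ contains $X^N_n$ for all $n$ and $N$. We put $B=\max_{D\times E}|f|$.
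\end{assumption}

\begin{assumption}\label{ass:policy}
Each map $\pi(\cdot,s)$ is Lipschitz on $D$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
For some integer $k\ge1$, some $c\in(0,1]$ and some probability $q$ on $E$, all the matrices $(P^N_x)^k$, with $x\in D$ and $N\ge1$, belong to the set
\[
\mathcal K=\{K\text{ stochastic}:\ K(g,g')\ge c\,q(g')\text{ for all }g,g'\in E\}.
\]
\end{assumption}

The matrix $P^N_x$ evaluates $\pi$ at the points $x+f(x,g)/N$. As in the proofs of Lemmas 1 and 3 of \cite{kerzreho}, Assumption \ref{ass:policy} is understood to cover these points when $x\in D$. We use this only to know that $P^N_x\to Q_x$.

\subsection{Main Results}
We need two deterministic facts. The first is Doeblin's classical inequality. The second makes sense of \eqref{eq:ode}, and extends its coefficients outside $D$ so that the solution need not be known to stay there.

\begin{lemma}\label{lem:doeblin}
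If $K\in\mathcal K$ and the entries of the row $w$ sum to zero, then $\|wK\|\le(1-c)\|w\|$.
\end{lemma}

\begin{lemma}\label{lem:ode}
The maps $x\mapsto Q_x^k$ and $x\mapsto f(x,g)$, restricted to $D$, have Lipschitz extensions $K_x$ and $f(x,g)$ to $\RR^d$ with $K_x\in\mathcal K$ and $|f|\le B$. Each $K_x$ has a unique invariant law $\mu_x$, which is Lipschitz in $x$ and equals $\lim_N\mu^N_x$ for $x\in D$.
\end{lemma}

The proofs take a few lines and are given in Appendices \ref{app:doeblin} and \ref{app:ode}. From now on $f$ denotes the extension. This does not affect the process, which stays in $D$. The field $\beta$ is then Lipschitz on $\RR^d$ and bounded by $B$, so \eqref{eq:ode} has a unique solution $y$ on $[0,\infty)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:update}--\ref{ass:kernel}, there is a constant $\lambda$ such that, for all $N\ge1$ and $n\ge0$,
\begin{equation}\label{eq:main}
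\EE\,\big|X^N_n-y(n/N)\big|^2\le\frac{e^{\lambda n/N}}{N}.
\end{equation}
Moreover $\EE\sup_{t\le t_0}|X^N_{\lfloor Nt\rfloor}-y(t)|\to0$ for every $t_0>0$. In particular the process $(X^N_{\lfloor Nt\rfloor})_{t\ge0}$ converges weakly to $y$. The path $y$ stays in $D$, so it does not depend on the extensions.
\end{theorem}

\subsection{Proof of the Main Theorem}
\begin{proof}
Fix $N$ and drop it from the superscripts. Put
\[
y_n=y(n/N),\qquad Z_n=X_n-y_n,\qquad W_n=\delta_{G_n}-\mu_{y_n}.
\]
Then $Z_0=0$ and $|Z_{n+1}-Z_n|\le 2B/N$. The two quantities we track are
\[
u_n=\EE|Z_n|^2+\frac1N,\qquad v_n=\big\|\EE[Z_nW_n]\big\|.
\]
The product $Z_nW_n$ is a $d\times\#E$ matrix whose rows sum to zero. The constants in $\OO(\cdot)$ below are deterministic, and depend only on $d$, $\#E$, $k$, $B$ and the Lipschitz constants of $f$, $Q$, $K$ and $\mu$.

\medskip\noindent\textbf{Step 1: the error.}
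We have $N(y_{n+1}-y_n)=\beta(y_n)+\OO(1/N)$ and $f(X_n,G_n)=f(y_n,G_n)+\OO(|Z_n|)$. Hence
\[
N(Z_{n+1}-Z_n)=\sum_{g\in E}W_n(g)f(y_n,g)+\OO\big(|Z_n|+\tfrac1N\big).
\]
Insert this in $|Z_{n+1}|^2=|Z_n|^2+2\langle Z_n,Z_{n+1}-Z_n\rangle+\OO(N^{-2})$ and take expectations. Since $f(y_n,g)$ is deterministic and $\EE\big[|Z_n|(|Z_n|+\frac1N)\big]\le2u_n$, we get
\begin{equation}\label{eq:slow}
u_{n+1}=u_n+\frac2N\sum_{g\in E}\big\langle\EE[Z_nW_n(g)],\,f(y_n,g)\big\rangle+\OO\Big(\frac{u_n}N\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: the correlation.}
For $1\le j\le k$ we have $Q_{X_{n+j}}=Q_{X_n}+\OO(1/N)$. Applying \eqref{eq:dyn} $k$ times with the tower property therefore gives
\[
\EE[\delta_{G_{n+k}}\mid\mathcal F_n]=\delta_{G_n}Q^k_{X_n}+\OO\big(\tfrac1N\big)=\delta_{G_n}K_{y_n}+\OO\big(|Z_n|+\tfrac1N\big).
\]
Subtracting $\mu_{y_{n+k}}=\mu_{y_n}+\OO(1/N)=\mu_{y_n}K_{y_n}+\OO(1/N)$, we find
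\[
\EE[W_{n+k}\mid\mathcal F_n]=W_nK_{y_n}+\OO\big(|Z_n|+\tfrac1N\big).
\]
Multiply on the left by $Z_n$, which is $\mathcal F_n$-measurable and equals $Z_{n+k}+\OO(1/N)$, and take expectations. Since $K_{y_n}$ is deterministic, we get
\begin{equation}\label{eq:fast}
\EE[Z_{n+k}W_{n+k}]=\EE[Z_nW_n]\,K_{y_n}+\OO(u_n).
\end{equation}

\medskip\noindent\textbf{Step 3: the induction.}
The sum in \eqref{eq:slow} is at most $Bv_n$, and Lemma \ref{lem:doeblin} applies to each row of $\EE[Z_nW_n]$ in \eqref{eq:fast}. So, for some constant $C$,
\begin{equation}\label{eq:pair}
\boxed{\;u_{n+1}\le u_n+\frac CN\,(u_n+v_n),\qquad v_{n+k}\le(1-c)\,v_n+C\,u_n.\;}
\end{equation}
For $n<k$ we have $Z_n=\OO(1/N)$, so we may also assume that $v_n\le C/N$ for these $n$. Let $\lambda=C(1+C/c)$ and $r_n=\frac1N(1+\frac\lambda N)^n$. We claim that
\[
u_n\le r_n\qquad\text{and}\qquad v_n\le\frac Cc\,r_n .
\]
The first bound holds for $n=0$ and the second for $n<k$. If both hold at $n$, then \eqref{eq:pair} gives
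\[
u_{n+1}\le\Big(1+\frac\lambda N\Big)r_n=r_{n+1},\qquad
v_{n+k}\le(1-c)\frac Cc\,r_n+Cr_n=\frac Cc\,r_n\le\frac Cc\,r_{n+k}.
\]
The claim follows by induction, and it implies \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: uniformity in time.}
By convexity of the cube on $[0,\infty)$, we have $|Z_n|^3-|Z_{n-1}|^3\le3|Z_n|^2\cdot 2B/N$. Summing and using \eqref{eq:main},
\[
\EE\max_{n\le Nt_0}|Z_n|^3\le\frac{6B}N\sum_{1\le n\le Nt_0}\EE|Z_n|^2\le\frac{6Bt_0e^{\lambda t_0}}N .
\]
As $|y(t)-y_{\lfloor Nt\rfloor}|\le B/N$, this proves the uniform convergence in mean, and hence weak convergence in the Skorokhod space. Finally $y(t)\in D$, because $D$ is closed and contains every $X^N_{\lfloor Nt\rfloor}$.
\end{proof}

\subsection{Additional Result}
Step 4 bounds the expected uniform error by $\OO(N^{-1/3})$. The theorem needs nothing more, but \eqref{eq:main} also yields the exponent $1/2$ for the uniform error, as shown in Appendix \ref{app:uniform}.

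\begin{proposition}\label{prop:uniform}
Under the same assumptions, with $L$ a Lipschitz constant of $\beta$ on $\RR^d$,
\[
\EE\max_{n\le Nt_0}\big|X^N_n-y(n/N)\big|\le4\,e^{(L+\lambda/2)t_0}\,N^{-1/2}.
\]
\end{proposition}

\section{Example: Q-table} \label{sec:example}

\subsection{Description}
We return to the example of \cite{kerzreho}. Player $i$ stores a table $x^i$ indexed by $\mathcal A^i\times\mathcal S$. After the round $g=(s,a,s')$, the only entry of this table that moves is $(a^i,s)$, and the corresponding coordinate of $f(x,g)$ is
\[
\alpha\Big(R^i(s,a)+\gamma\max_{b\in\mathcal A^i}x^i(b,s')-x^i(a^i,s)\Big),\qquad \alpha\in(0,1],\quad\gamma\in[0,1).
\]
The players draw their actions independently. Each plays uniformly with probability $\varepsilon>0$, and otherwise samples from a softmax of $x^i(\cdot,s)$ at a fixed positive temperature. We suppose that some state $s_*$ satisfies $T(s,a)(s_*)\ge\kappa>0$ for all $(s,a)$.

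\subsection{Verification of the Assumptions}
Take a cube $D=[-\rho,\rho]^d$ containing $X_0$, with $(1-\gamma)\rho\ge\max_{i,s,a}|R^i(s,a)|$. An updated entry is a convex combination of two numbers of $[-\rho,\rho]$, so $x+f(x,g)/N\in D$ whenever $x\in D$. The map $f$ is Lipschitz and the policy is smooth, which gives Assumptions \ref{ass:update} and \ref{ass:policy}.

Every round ends in $s_*$ with probability at least $\kappa$, and every joint action has probability at least $\varepsilon^I/\#\mathcal A$. So Assumption \ref{ass:kernel} holds with
\[
k=2,\qquad c=\kappa\varepsilon^I,\qquad q(s,a,s')=\mathbf 1\{s=s_*\}\,T(s_*,a)(s')/\#\mathcal A .
\]

\section{Discussion} \label{sec:discussion}

Every proof has to show that the limit equation is well posed, which is the role of Lemmas \ref{lem:doeblin} and \ref{lem:ode}. The table lists what each method requires after that.

\begin{center}
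\begin{tabular}{@{}p{0.27\textwidth}p{0.67\textwidth}@{}}
\toprule
Method & Further ingredients\\
\midrule
Blocks \cite{kerzreho} & Frozen chains, a coupling, an ergodic theorem with a rate, a tuned block length, Gr\"onwall's lemma.\\[1mm]
Corrector \cite{bmp,luczak} & Solution of a Poisson equation, its regularity in $x$, a decomposition of the noise, a martingale inequality, Gr\"onwall's lemma.\\[1mm]
Occupation measures \cite{kushner,kurtz} & Tightness, a martingale argument, identification of the limit points.\\[1mm]
Mixing time \cite{srikant,zou} & Geometric ergodicity, comparison with a frozen chain over a tuned window, a recursion for the error.\\[1mm]
This paper & The two recursions \eqref{eq:pair}.\\
\bottomrule
\end{tabular}
\end{center}

The second recursion in \eqref{eq:pair} does the work of the corrector. Both rest on the contraction of Lemma \ref{lem:doeblin}. Here it acts on one deterministic matrix, so there is no equation to solve and no sum of random terms to analyze. The process is never followed for more than $k$ steps, whatever the value of $N$.

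The order $1/N$ in \eqref{eq:main} cannot be improved. Take one state, one player who draws $a\in\{-1,1\}$ uniformly, the update $f=a-x$, and $X_0=0$. The assumptions hold with $D=[-1,1]$, the limit is $y=0$, and
\[
\EE|X^N_N|^2=\frac1{N^2}\sum_{j=0}^{N-1}\Big(1-\frac1N\Big)^{2j}\sim\frac{1-e^{-2}}{2N}.
\]

The corrector method remains the better tool for questions beyond Theorem \ref{thm:main}. It gives exponential tail bounds \cite{luczak}, and it handles periodic chains and expansions of the bias \cite{allmeier}. The argument above does not address these.

\appendix
\section{Additional Proofs}

\subsection{Lemma \ref{lem:doeblin}} \label{app:doeblin}
\begin{proof}
Since $w$ sums to zero, $(wK)(g')=\sum_g w(g)\,[K(g,g')-c\,q(g')]$. The bracket is nonnegative and its sum over $g'$ is $1-c$. Take absolute values and sum over $g'$.
\end{proof}

\subsection{Lemma \ref{lem:ode}} \label{app:ode}
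\begin{proof}
On $D$, the matrix $Q_x^k=\lim_N(P^N_x)^k$ lies in $\mathcal K$, and it is Lipschitz as a product of bounded Lipschitz matrices. A real $\ell$-Lipschitz function $\varphi$ on $D$ has the $\ell$-Lipschitz extension $x\mapsto\min_{z\in D}(\varphi(z)+\ell|x-z|)$ \cite{mcshane}. Extend each entry of $Q^k_x$ and of $f(x,g)$ in this way. Then apply the Euclidean projection onto $\mathcal K$, respectively onto the closed ball of radius $B$. Both sets are closed and convex, so the projections are Lipschitz.

Every finite stochastic matrix has an invariant law. If $\mu$ and $\mu'$ are invariant laws of $K,K'\in\mathcal K$, then $\mu-\mu'=(\mu-\mu')K+\mu'(K-K')$, and Lemma \ref{lem:doeblin} gives
\[
c\,\|\mu-\mu'\|\le\|K-K'\|.
\]
Take $K=K_x$. The choice $K'=K_x$ gives uniqueness, and $K'=K_{x'}$ gives the Lipschitz bound. For $x\in D$, the choice $K'=(P^N_x)^k$ gives $\mu^N_x\to\mu_x$.
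\end{proof}

\subsection{Proposition \ref{prop:uniform}} \label{app:uniform}
\begin{proof}
We restart the process at its first large deviation, as in the classical proof of Ottaviani's inequality. Let $\eta>0$ and $m=\lfloor Nt_0\rfloor$. Let $\tau$ be the first $n\le m$ with $|Z_n|\ge\eta$, or $\tau=m$ if there is none. Let $\Phi$ be the flow of $\beta$, and put $U=\Phi_{(m-\tau)/N}(X_\tau)$.

The constant $\lambda$ in Steps 1--3 depends neither on the initial parameter nor on the law of $G_0$. Conditionally on each possible history up to $\tau$, the process $(X_{\tau+n},G_{\tau+n})_{n\ge0}$ satisfies \eqref{eq:dyn} and stays in $D$. So \eqref{eq:main} applies to it and gives $\EE|X_m-U|^2\le e^{\lambda t_0}/N$.

The backward flow $\Phi_{-(m-\tau)/N}$ is $e^{Lt_0}$-Lipschitz, and it sends $U$ to $X_\tau$ and $y_m$ to $y_\tau$. Hence $|Z_\tau|\le e^{Lt_0}(|U-X_m|+|Z_m|)$, and
\[
\eta^2\,\PP\Big(\max_{n\le m}|Z_n|\ge\eta\Big)\le\EE|Z_\tau|^2\le A,\qquad\text{where}\quad A=\frac{4e^{(2L+\lambda)t_0}}N .
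\]
Therefore $\EE\max_{n\le m}|Z_n|\le\int_0^\infty\min(1,A/\eta^2)\,d\eta=2\sqrt A$.
\end{proof}

\end{document}
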